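\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\sat}{sat}

\title{Rejection of Dirichlet boundary disturbances with a bounded derivative in an ODE--parabolic cascade: continuous output feedback and a cube-root law for the optimal accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a controllable linear ODE that is actuated through a one-dimensional parabolic equation with known time-independent coefficients. The control and a disturbance $d_1$ enter through a Dirichlet boundary condition. The sensors are noisy and stay at a distance $\delta>0$ from that boundary. Given a bound on the $r$-th derivative of $d_1$, $r\ge1$, we construct a continuous time-invariant output feedback that makes the plant input-to-state stable (ISS) in the sup-norm and eliminates the steady-state error caused by $d_1$. No generator model or amplitude bound for $d_1$ is needed. If the noise and the remaining disturbances have size $\eps\to0$, the steady-state error of the ODE is at most
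\[
\exp\Big(-(1+o(1))\Big(\frac{3\pi^2r^2}{16\delta^2}\Big)^{1/3}\Big(\log\frac1\eps\Big)^{1/3}\Big(\log\log\frac1\eps\Big)^{2/3}\Big),
\]
although the controller does not know $\eps$. In the worst case, no causal controller that uses these sensors and yields a well-posed ISS closed loop does better, even in the leading constant. We also determine the sharp trade-off between this accuracy and a logarithmically small chattering amplitude. The controller uses an infinite bank of saturated filters. The lower bound rests on a disturbance that stays hidden in the noise until it is too late to cancel it.
\end{abstract}

\tableofcontents

\section{Introduction}
When a finite-dimensional plant is actuated through a diffusive medium, the model is an ODE in cascade with a parabolic PDE. Backstepping stabilizes such cascades \cite{Krstic2009}, and input-to-state stability (ISS) describes how the closed loop responds to disturbances \cite{KK2019,MP2020}. Recently, Bi, Zheng, and Zhu \cite{BZZ} considered the system
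\begin{subequations}\label{plant}
\begin{align}
\dot X(t)&=AX(t)+Bu(0,t)+D(t),\\
u_t(z,t)&=u_{zz}(z,t)+b(z)u(z,t)+c(z)u(0,t)+f(z,t),\quad 0<z<1,\\
u_z(0,t)&=qu(0,t)+d_0(t),\\
u(1,t)&=U(t)+d_1(t),\label{dirichlet}\\
X(0)&=X_0,\quad u(z,0)=u_0(z),
\end{align}
\end{subequations}
where $U$ is the control and $D,f,d_0,d_1$ are disturbances. They designed a continuous state feedback and obtained ISS in the sup-norm with linear gains. Time-varying coefficients are treated in \cite{BZZZ}, and output feedback for a related nonlinear cascade is treated in \cite{BD}.

The introduction of \cite{BZZ} sets a more demanding goal: a continuous controller that gives ISS, avoids chattering, and removes the steady-state error. An ISS estimate only bounds this error. Output feedback is also left for future work in \cite{BZZ}. The usual ways of removing the error due to $d_1$ need information that a distant sensor does not supply. The sliding mode controller of \cite{WLRC} is discontinuous and uses the full state. The second-order sliding mode controller of \cite{PO} and the disturbance estimator of \cite{FG} use a sensor at the actuated boundary; see \cite{HP} for an abstract framework for active disturbance rejection. Regulator theory \cite{Deutscher} assumes a model that generates the disturbance.

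For ODE plants of finite relative degree, both rejection and its robustness are well understood. Higher-order sliding modes reject matched disturbances exactly by output feedback, and noise of size $\eps$ leaves an output error of order $\eps$ \cite{Levant2003}. There are also exact differentiators that are optimal at all noise levels at once \cite{SH}. System \eqref{plant}, however, has infinite relative degree. Recovering $d_1$ from a distant sensor is a sideways heat problem, which is severely ill-posed \cite{Carasso}, and here it must be solved causally. The tracking results of \cite{BPZ,DL} concern open-loop controls for a signal that is known in advance. To the best of our knowledge, the accuracy attainable by feedback in this situation has not been determined.

In this paper we determine it. Let the sensors stay at a distance $\delta\in(0,1]$ from the actuator, and let a bound on $d_1^{(r)}$ be known for some $r\geq1$. The main results are as follows.
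\begin{enumerate}
\item[(i)] A continuous time-invariant output feedback makes \eqref{plant} ISS in the sup-norm with respect to all disturbances and the measurement noise. If $d_1$ obeys the derivative bound and the other inputs tend to zero, then the whole state tends to zero. A measurement of $X$ alone suffices for this (Theorems~\ref{thm:wp} and~\ref{thm:main}).
\item[(ii)] Let the other inputs have size $\eps$, and require $U+d_1$ to be $O((\log\frac1\eps)^{-p})$ in steady state, where $0\le p<r$. Then the least worst-case steady-state error of the ODE is $\exp(-(1+o(1))\mathcal A_p(\eps))$, where
\begin{equation}\label{law}
\mathcal A_p(\eps):=\Big(\frac{3\pi^2(r-p)^2}{16\delta^2}\Big)^{1/3}\Big(\log\frac1\eps\Big)^{1/3}\Big(\log\log\frac1\eps\Big)^{2/3}.
\end{equation}
One controller attains this law without knowing $\eps$. The lower bound covers every causal controller with a well-posed closed loop, and every ISS controller falls under the case $p=0$ (Theorems~\ref{thm:main} and~\ref{thm:lower}). In particular, an error $O(\eps^a)$ is impossible for every $a>0$.
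\item[(iii)] For ISS controllers with exact rejection, the derivative bound cannot be replaced by an amplitude bound, and the ISS gain cannot be linear or H\"older near zero (Proposition~\ref{prop:sin}).
\end{enumerate}

Several ingredients are classical. Filtering the difference between an inverted output and the control is the principle of the disturbance observer \cite{CYGL}. Outer functions and Hardy space duality are standard tools for sensitivity limitations \cite{SBG,ZF}. Comparing estimates at successive resolutions follows Lepskii's idea \cite{Lepskii}, and arguing with two indistinguishable inputs comes from optimal recovery \cite{Donoho}. What we add is a pair of outer functions whose product has a saddle point that governs both bounds. We also give a way to saturate the successive estimates without losing accuracy.

Section~\ref{sec:problem} formulates the problem, and Section~\ref{sec:design} constructs the controller. Well-posedness is proved in Section~\ref{sec:wp}, stability and accuracy in Section~\ref{sec:stability}, and optimality in Section~\ref{sec:optimal}. Section~\ref{sec:conclusion} concludes. The estimates used in the design are proved in two appendices.

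\medskip
\noindent\textbf{Notation.} Functions of $z$ carry the sup-norm $\|\cdot\|$ unless stated otherwise. The comparison classes $\mathcal K$ and $\mathcal{KL}$ are the usual ones. Let $\HH:=\{s\in\mathbb C:\re s\ge-1\}$ and
\[
\varkappa(s):=\re\sqrt s=\sqrt{(|s|+\re s)/2}.
\]
Thus $\varkappa(\ii\omega)=\sqrt{|\omega|/2}$, and $0\le\varkappa(s+\sigma)-\varkappa(s)\le\sqrt\sigma$ for $\sigma\ge0$. The letter $C$ denotes positive constants that depend only on the plant and on the fixed parameters $\delta,r,p,M$ of Section~\ref{sec:problem}. For $\theta\geq0$, $\sat_\theta$ is the projection of $\R$ onto $[-\theta,\theta]$.

Signals on $\R_{\ge0}$ are extended by zero, and $\hat g$ is the Laplace transform of $g$. For a transfer function $\Psi$ with kernel $\check\Psi$, we write $\Psi*g:=\check\Psi*g$ and $\|\Psi\|_1:=\int\|\check\Psi(t)\|\dd t$. We use three standard facts. In the first two, $\Psi$ is holomorphic for $\re s>-1$.
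\begin{enumerate}
\item[(F1)] If $\|\Psi(s)\|\le(1+|s|)^{-2}$, then $\check\Psi$ is continuous, vanishes for $t\le0$, and satisfies $\|\check\Psi(t)\|\le e^{-t}$ (Laplace inversion).
\item[(F2)] If $\Psi$ has values in a Hilbert space and $\|\Psi(s)\|\le(1+|s|)^{-3/4}$, then $\int_0^\infty e^{t/2}\|\check\Psi(t)\|\dd t\le C$ (Paley--Wiener and Cauchy--Schwarz).
\item[(F3)] If $m,m'\in L^2(\R)$, then the inverse Fourier transform of $m$ has $L^1$-norm at most $C\|m\|_{L^2}^{1/2}\|m'\|_{L^2}^{1/2}$ (Carlson's inequality).
\end{enumerate}

\section{Problem Formulation}\label{sec:problem}
We consider \eqref{plant} with a controllable pair $A\in\R^{N\times N}$, $B\in\R^N$, a constant $q>0$, and $b,c\in C([0,1];\R)$. Both the ODE and the PDE may be unstable. Fix $\delta\in(0,1]$. The measurement is
\begin{equation}\label{measurement}
Y(t):=\big(X(t),\,u(\cdot,t)|_{[0,1-\delta]}\big)+n(t)\in\R^N\times C([0,1-\delta];\R),
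\end{equation}
where $n$ is noise. The $\R^N$-components of $Y$ and $n$ are denoted by $Y_X$ and $n_X$. We write
\[
x:=(X,u),\qquad x_0:=(X_0,u_0),\qquad v:=(D,f,d_0,n).
\]
The norm of such a tuple is the sum of the norms of its components.

Throughout, $u_0\in C([0,1];\R)$, the inputs $d_1$ and $v$ are continuous, and $U$ is measurable and locally bounded. Solutions of \eqref{plant} are the usual locally bounded mild solutions, so no compatibility condition is imposed. They are unique, depend linearly and causally on the data, and grow at most exponentially if the data do. They are continuous for $z<1$, and also at $z=1$, $t>0$, when $U$ is continuous. For $t>0$, the norm $\|u(\cdot,t)\|$ always includes the boundary value \eqref{dirichlet}.

\begin{definition}
A \emph{controller} is a relation $U(t)=\mathcal C(t,Y|_{[0,t]},U|_{[0,t)})$. It is \emph{admissible} if, for all $x_0,d_1,v$, the closed loop has exactly one solution on each interval $[0,t_1]$. It is \emph{ISS} if, in addition, there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that all solutions satisfy
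\begin{equation}\label{iss}
\|x(t)\|\le\beta(\|x_0\|,t)+\gamma\Big(\sup_{0\le\tau\le t}\big(|d_1(\tau)|+\|v(\tau)\|\big)\Big),\quad\forall t>0.
\end{equation}
\end{definition}

Admissible controllers may be nonlinear, time-varying, adaptive, or discontinuous, and may have infinite memory. To measure their performance, fix an integer $r\ge1$ and numbers $M>0$ and $p\in[0,r)$. Let
\[
\mathcal D:=\{d\in C^r(\R_{\ge0};\R):\ |d|\le M,\ |d^{(r)}|\le M\}.
\]

\begin{definition}
The \emph{steady-state error} and the \emph{ripple} of an admissible controller are
\[
\mathcal E(\eps):=\sup\,\limsup_{t\to\infty}|X(t)|,\qquad
\mathcal R(\eps):=\sup\,\limsup_{t\to\infty}|U(t)+d_1(t)|.
\]
The suprema are over all $x_0$, all $d_1\in\mathcal D$, and all $v$ with $\sup_t\|v(t)\|\le\eps$.
\end{definition}

The ripple is the distance from $U$ to the equivalent control $-d_1$, so it measures the amplitude of chattering. An ISS controller has $\mathcal R(\eps)\le\gamma(M+1)$ for $\eps\le1$. Our aim is an ISS controller with $\mathcal E(0)=\mathcal R(0)=0$ for which $\mathcal E(\eps)$ is as small as possible as $\eps\to0$.

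\section{Controller Design}\label{sec:design}
The controller is the sum of a linear stabilizer and a nonlinear compensator of $d_1$. All transfer functions below are real on the positive real axis, so their kernels are real.

\subsection{The linear part}
Let $\varphi(\cdot,s)$ solve
\[
\varphi_{zz}=(s-b(z))\varphi-c(z),\qquad\varphi(0,s)=1,\qquad\varphi_z(0,s)=q.
\]
It is entire in $s$, and
\[
\varphi(z,s)=\cosh(z\sqrt s)+q\frac{\sinh(z\sqrt s)}{\sqrt s}-\int_0^z\frac{\sinh((z-y)\sqrt s)}{\sqrt s}\big(b(y)\varphi(y,s)+c(y)\big)\dd y.
\]
Gronwall's inequality gives $\varphi(z,s)=\cosh(z\sqrt s)+O(|s|^{-1/2}e^{z\varkappa(s)})$ for $|s|\ge1$, uniformly in $z$. Hence, on $\HH$,
\begin{equation}\label{phi}
|\varphi(z,s)|\le Ce^{z\varkappa(s)},\qquad\text{and}\qquad|\varphi(z,s)|\ge\tfrac14e^{z\varkappa(s)}\ \text{ for fixed $z$ and large }|s|.
\end{equation}
By the controller canonical form, there is a row vector $K$ with $K\adj(sI-A)B\equiv1$. Put
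\[
\chi(s):=\det(sI-A),\qquad E(s):=\chi(s)\varphi(1,s).
\]
The function $E$ has finitely many zeros in $\HH$. The transfer function from $u(1,\cdot)$ to $KX$ is $1/E$, and the one from $u(1,\cdot)$ to the noise-free measurement is
\begin{equation}\label{P}
P(s):=\frac1{E(s)}\big(\adj(sI-A)B,\ \chi(s)\varphi(\cdot,s)|_{[0,1-\delta]}\big).
\end{equation}
By \eqref{phi}, $\|P(s)\|\le Ce^{-\delta\varkappa(s)}$ for large $s\in\HH$.

\begin{proposition}\label{prop:stab}
There is a transfer function $F$, with a continuous kernel bounded by $Ce^{-t}$, such that the following holds. For continuous $e$, system \eqref{plant} with \eqref{dirichlet} replaced by $u(1,\cdot)=-F*KX+e$ has a unique solution, and
\begin{equation}\label{linear}
\|x(t)\|\le Ce^{-t/2}\|x_0\|+C\sup_{0\le\tau\le t}e^{-(t-\tau)/2}\big(|e(\tau)|+\|v(\tau)\|\big).
\end{equation}
The transfer function $G$ from $e$ to $X$ is holomorphic on $\HH$, and $|G(s)|\le Ce^{-\varkappa(s)}$ there.
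\end{proposition}

The next proposition expresses the Dirichlet value through the measurement. Let
\[
\xi:=(X_0+\hat D,\ u_0+\hat f,\ \hat d_0)\in\mathcal H:=\mathbb C^N\times L^2(0,1)\times\mathbb C.
\]

\begin{proposition}\label{prop:inverse}
There are linear functionals $J(s)(X,u)=J_1(s)KX+J_2(s)u(1-\delta)$ and $Q(s)\in\mathcal H^*$, holomorphic on $\HH$, such that $\|J(s)\|+\|Q(s)\|\le C(1+|s|)^Ne^{\delta\varkappa(s)}$ and every exponentially bounded solution of \eqref{plant} with exponentially bounded inputs satisfies, for large $\re s$,
\begin{equation}\label{inverse}
J(s)(\hat X,\hat u)=\hat U+\hat d_1+Q(s)\xi.
\end{equation}
If $\delta=1$, then $J_2=0$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:A}.

\subsection{The filters}
For large $L$ and either choice of sign, let
\begin{equation}\label{parameters}
\Gamma:=(r-p)\log L\pm\sqrt{\log L},\qquad R:=\frac{\pi L\Gamma}{2\delta^2},\qquad\ell:=\Big(\frac{3\pi^2L\Gamma^2}{16\delta^2}\Big)^{1/3}.
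\end{equation}
The minus sign is used in the design and the plus sign in the lower bound. In both cases $\ell\sim\mathcal A_p(e^{-L})$ as $L\to\infty$. Put
\[
\omega_-:=2\ell^2=R^{2/3+o(1)},\qquad\omega_+:=2L^2/\delta^2=R^{2+o(1)},
\]
and define
\begin{align*}
\Lambda(s)&:=\exp\Big(-\frac2\pi\int_{\omega_+}^\infty\frac{s}{s^2+\omega^2}\big(\delta\sqrt{\omega/2}-L\big)\dd\omega\Big),\\
\Pi(s)&:=\exp\Big(-\frac2\pi\int_0^{\omega_-}\frac{s}{s^2+\omega^2}\big(\ell-\sqrt{\omega/2}\big)\dd\omega\Big),\qquad
w(s):=\frac{Rs}{(s+3R)^2}.
\end{align*}
On the imaginary axis, $\Lambda$ and $\Pi$ are defined by their limits from the right.

\begin{lemma}\label{lem:outer}
\begin{enumerate}
\item[(i)] The functions $\Lambda,\Pi$ are holomorphic for $\re s>0$ and continuous for $\re s\ge0$, where
\[
e^{-\delta\varkappa}\le|\Lambda|\le\min\{1,e^{L-\delta\varkappa}\},\qquad e^{-\ell}\le|\Pi|\le\min\{1,e^{\varkappa-\ell}\}.
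\]
Both upper bounds are equalities on the imaginary axis. Moreover, $|\Pi|$ is nonincreasing in $\ell$.
\item[(ii)] For $2\omega_-\le|s|\le\omega_+/2$, both functions are holomorphic and nonzero, and
\[
\big|\log|\Lambda|\big|+\big|\log|\Pi|\big|\le2\Gamma|\re s|\Big(\frac1R+\frac R{|s|^2}\Big),\qquad\Big|\frac{\Pi'}\Pi\Big|\le\frac{C\Gamma R}{|s|^2}.
\]
\item[(iii)] Uniformly for $R/3\le|s|\le3R$, as $L\to\infty$,
\[
\frac1{\Lambda(s)\Pi(s)}=(1+o(1))\exp\Big(\frac\Gamma2\Big(\frac sR+\frac Rs\Big)\Big).
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:B}. The role of these functions is as follows. An estimate $T*d_1$ of $d_1$ tolerates noise of size about $e^{-L}$ if $T$ contains the factor $\Lambda$. Its error moves the ODE by about $e^{-\ell}$ if $1-T$ contains the factor $\Pi$. Having both costs a gain of about $e^\Gamma$, which is the value of $1/(\Lambda\Pi)$ at the saddle point $s=R$. The smoothness of $d_1$ offsets this gain by $R^{-r}$, and leaves a ripple of about $e^\Gamma R^{-r}\approx L^{-p}$.

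To construct such a $T$, let
\[
\Theta(s):=\Lambda(s+1)\Pi(s+1)w(s)^{r+N+10}.
\]
On the annulus $R/2<|s|<2R$, take the Laurent decomposition $1/\Theta=\Phi^++\Phi^-$. Here $\Phi^+$ is holomorphic for $|s|<2R$, while $\Phi^-$ is holomorphic for $|s|>R/2$ and vanishes at infinity. Define
\begin{equation}\label{T}
T:=\Theta\Phi^-\quad\text{for }|s|>R/2,\qquad T:=1-\Theta\Phi^+\quad\text{for }|s|<2R.
\end{equation}
The two formulas agree on the annulus, so $T$ is holomorphic wherever $\Theta$ is.

We use this construction with $L_j:=e^{\sqrt j}$ and the minus sign in \eqref{parameters}. A subscript $j$ marks the corresponding objects; thus $\Gamma_j=(r-p)\sqrt j-j^{1/4}$. Let
\[
H_j(s):=\Pi_j(s+1)w_j(s)^5,\qquad V_j:=\frac{T_{j+1}-T_j}{H_j},\qquad W_j(s):=s^{-r}V_j(s).
\]

\begin{proposition}\label{prop:bank}
There is an integer $j_0$ such that, for $j\ge j_0$, the functions $H_j,V_j,W_j$ are holomorphic for $\re s>-1$ and the following statements hold.
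\begin{enumerate}
\item[(i)] $\|H_j\|_1\le Cj^{1/4}$ and $\|W_j\|_1\le CL_j^{-p}e^{-j^{1/4}}$.
\item[(ii)] $\|GH_j\|_1\le CL_j^Ce^{-\ell_j}$.
\item[(iii)] The kernels of $V_j$, $V_jJ$, $V_jQ$ are continuous and bounded by $CL_j^Ce^{L_{j+1}}e^{-t}$. Those of $T_{j_0}$, $T_{j_0}J$, $T_{j_0}Q$ are continuous and bounded by $Ce^{-t}$.
\item[(iv)] $T_{j_0}(s)+s^r\sum_{j\ge j_0}H_j(s)W_j(s)=1$ for $\re s>0$.
\end{enumerate}
\end{proposition}

The proof is also in Appendix~\ref{app:B}.

\subsection{The control law}
With $\theta_j:=M\|W_j\|_1$, the controller is
\begin{subequations}\label{controller}
\begin{align}
y_*&:=(T_{j_0}J)*Y-T_{j_0}*U,\qquad y_j:=(V_jJ)*Y-V_j*U,\\
d_*&:=y_*+\sum_{j\ge j_0}H_j*\sat_{\theta_j}(y_j),\label{estimate}\\
U&=-F*KY_X-d_*.\label{feedback}
\end{align}
\end{subequations}
It reads only the measured values of $KX$ and $u(1-\delta,\cdot)$, and only that of $KX$ when $\delta=1$. The order of operations in \eqref{estimate} matters. For a given noise level, all but finitely many $y_j$ may be dominated by noise. The saturation limits their amplitude, and the filter $H_j$ then attenuates the frequencies that would reach the ODE.

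\section{Well-posedness Analysis}\label{sec:wp}
Let $g_j:=C_1L_j^{C_1}e^{L_{j+1}}$, where $C_1$ is sufficiently large compared with the constant in Proposition~\ref{prop:bank}(iii). Define
\begin{equation}\label{gammastar}
\gamma_*(a):=a+\sum_{j\ge j_0}\|H_j\|_1\min\{2\theta_j,\,g_ja\},\quad a\ge0.
\end{equation}
By Proposition~\ref{prop:bank}(i),
\begin{equation}\label{summable}
\|H_j\|_1\theta_j\le CL_j^{-p}j^{1/4}e^{-j^{1/4}},
\end{equation}
which is summable. Hence the series in \eqref{estimate} and \eqref{gammastar} converge uniformly, and $\gamma_*\in\mathcal K$.

\begin{theorem}\label{thm:wp}
The controller \eqref{controller} is admissible and time-invariant, and it generates a continuous control $U$. It is also uniformly continuous: if $Y$ and $U$ are changed by at most $a$ on $[0,t]$, then the right-hand side of \eqref{feedback} at time $t$ changes by at most $C\gamma_*(a)$.
\end{theorem}

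The proof uses the fact that the signals $y_j$ do not depend on the control.

\begin{proposition}\label{prop:residual}
For every control $U$, the solution of \eqref{plant} gives
\[
y_*=T_{j_0}*d_1+\nu_*,\qquad y_j=V_j*d_1+\nu_j.
\]
The functions $\nu_*,\nu_j$ are continuous and depend only on $x_0$ and $v$. They satisfy
\begin{equation}\label{nu}
|\nu_j(t)|\le g_j\Big(e^{-t}\|x_0\|+\int_0^te^{-(t-\tau)}\|v(\tau)\|\dd\tau\Big),
\end{equation}
and the same bound holds for $\nu_*$ with $C$ in place of $g_j$.
\end{proposition}
\begin{proof}
By causality we may assume that $U,d_1,v$ have compact support. Then \eqref{measurement} and \eqref{inverse} give $\hat y_j=V_j\hat d_1+V_jQ\xi+V_jJ\hat n$. The same identity holds for $y_*$ with $T_{j_0}$ in place of $V_j$. The bounds follow from Proposition~\ref{prop:bank}(iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wp}]
By Proposition~\ref{prop:residual}, $d_*$ is a continuous function determined causally by $x_0,d_1,v$ alone. The closed loop is therefore equivalent to the linear system of Proposition~\ref{prop:stab} with the known input
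\begin{equation}\label{e}
e=d_1-d_*-F*Kn_X.
\end{equation}
This gives existence, uniqueness, and the continuity of $U$. Convolutions and saturations commute with time shifts. The last assertion follows from Proposition~\ref{prop:bank}(iii) and $|\sat_\theta(y)-\sat_\theta(y')|\le\min\{2\theta,|y-y'|\}$.
\end{proof}

\section{Stability Assessment}\label{sec:stability}
\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:problem}, the closed loop \eqref{plant}, \eqref{measurement}, \eqref{controller} has the following properties.
\begin{enumerate}
\item[(i)] It satisfies the ISS estimate \eqref{iss} for all continuous $d_1$ and $v$.
\item[(ii)] Let $d_1\in C^r(\R_{\ge0};\R)$ satisfy $|d_1^{(r)}|\le M$; it need not be bounded. If $\|v(t)\|\to0$, then $\|x(t)\|\to0$ for every $x_0$.
\item[(iii)] For the same $d_1$, if $\limsup_{t\to\infty}\|v(t)\|\le\eps$, then, as $\eps\to0$ and uniformly in $x_0,d_1,v$,
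\[
\limsup_{t\to\infty}\|x(t)\|=o\big((\log\tfrac1\eps)^{-p}\big),\qquad
\limsup_{t\to\infty}|X(t)|\le\exp\big(-(1+o(1))\mathcal A_p(\eps)\big).
\]
\end{enumerate}
In particular, $\mathcal E(0)=\mathcal R(0)=0$, and $\mathcal R(\eps)$ and $\mathcal E(\eps)$ obey the two bounds in (iii).
\end{theorem}

We first estimate the part of $d_1$ that the controller leaves uncancelled.

\begin{proposition}\label{prop:error}
Let $|d_1^{(r)}|\le M$ and $\limsup_{t\to\infty}\|v(t)\|\le\eps$, where $\eps\ge0$. Then
\begin{align}
\limsup_{t\to\infty}|d_1-d_*|&\le C\gamma_*(\eps),\label{err1}\\
\limsup_{t\to\infty}|G*(d_1-d_*)|&\le C\eps+C\sum_{j\ge j_0}L_j^Ce^{-\ell_j}\min\{1,e^{L_{j+1}}\eps\}.\label{err2}
\end{align}
\end{proposition}
\begin{proof}
Choose $\tilde d\in C^r$ that vanishes near $t=0$ and equals $d_1$ for $t\ge1$. Then $\tilde d^{(r)}$ is bounded and $V_j*\tilde d=W_j*\tilde d^{(r)}$. By Proposition~\ref{prop:bank}(iv),
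\[
\tilde d=T_{j_0}*\tilde d+\sum_{j\ge j_0}H_j*W_j*\tilde d^{(r)}.
\]
Indeed, the series converges uniformly by \eqref{summable}, and the two sides have the same Laplace transform. Subtracting \eqref{estimate}, we get
\begin{equation}\label{decomp}
d_1-d_*=\big[d_1-\tilde d+T_{j_0}*\tilde d-y_*\big]+\sum_{j\ge j_0}H_j*z_j,\qquad z_j:=W_j*\tilde d^{(r)}-\sat_{\theta_j}(y_j).
\end{equation}
The function $d_1-\tilde d$ has compact support. By Proposition~\ref{prop:residual}, the bracket is therefore bounded, and its modulus has upper limit at most $C\eps$. For the same reasons,
\[
\limsup_{t\to\infty}|y_j-W_j*\tilde d^{(r)}|\le g_j\eps.
\]
Moreover, $\limsup_{t\to\infty}|W_j*\tilde d^{(r)}|\le M\|W_j\|_1=\theta_j$. Since the saturation is $1$-Lipschitz and is the identity on $[-\theta_j,\theta_j]$, it follows that
\[
\limsup_{t\to\infty}|z_j|\le\min\{2\theta_j,g_j\eps\}.
\]
Finally, $\sup|z_j|\le(1+M^{-1}\sup|\tilde d^{(r)}|)\theta_j$. Thus the series in \eqref{decomp} and its convolution with $G$ converge uniformly, and upper limits may be estimated term by term. This gives \eqref{err1}. With Proposition~\ref{prop:bank}(ii) and $\theta_j\le C$, it also gives \eqref{err2}.
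\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1:} ISS. Let $a:=\sup_{[0,t]}(|d_1|+\|v\|)$. Propositions~\ref{prop:bank}(iii) and~\ref{prop:residual} give $|y_j(\tau)|\le g_j(e^{-\tau}\|x_0\|+a)$ for $\tau\le t$, and similarly for $y_*$. As $y\mapsto\min\{\theta_j,y\}$ is subadditive,
\[
|d_*(t)|\le C\gamma_*(a)+\beta_*(\|x_0\|,t),
\]
where
\[
\beta_*(y,t):=Cye^{-t}+\sum_{j\ge j_0}\int_0^\infty|\check H_j(\tau)|\min\{\theta_j,g_jye^{\tau-t}\}\dd\tau.
\]
By \eqref{summable} and dominated convergence, $\beta_*\in\mathcal{KL}$. We insert \eqref{e} into \eqref{linear} and use
\[
\sup_{0\le\tau\le t}e^{-(t-\tau)/2}\beta_*(y,\tau)\le e^{-t/4}\beta_*(y,0)+\beta_*(y,t/2).
\]
This proves \eqref{iss} with $\gamma=C\gamma_*$.

\textbf{Step 2:} The whole state. Under the assumptions of Proposition~\ref{prop:error}, the estimates \eqref{linear} and \eqref{err1} give $\limsup\|x(t)\|\le C\gamma_*(\eps)$. The case $\eps=0$ is (ii).

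Now let $\eps=e^{-L}$ with $L$ large. There are at most $\log^2L$ indices with $L_{j+1}\le L/2$, and they contribute at most $CL^Ce^{-L/2}$ to $\gamma_*(\eps)$. The other indices satisfy $L_j\ge L/4$. By \eqref{summable}, they contribute at most $CL^{-p}$ times a tail of a convergent series, and this tail tends to zero. Hence $\gamma_*(\eps)=o(L^{-p})$.

\textbf{Step 3:} The ODE state. By linearity, $X-G*(d_1-d_*)$ is the ODE state of the system in Proposition~\ref{prop:stab} with $e=-F*Kn_X$. Its norm has upper limit at most $C\eps$. It remains to bound the sum in \eqref{err2}.

Let $i$ be the least index with $L_{i+1}>L-\sqrt L$. The series $\sum_jL_j^Ce^{-\ell_j/\Gamma_j}$ converges, and $\ell_j$ and $\Gamma_j$ increase with $j$. Hence the terms with $j<i$ contribute at most $Ce^{-\sqrt L}$, and those with $j\ge i$ at most $Ce^{-\ell_i(1-1/\Gamma_i)}$. Since $L_{j+1}/L_j\to1$, we have $L_i\sim L$ and $\ell_i\sim\mathcal A_p(\eps)=o(\sqrt L)$. This proves (iii).
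\end{proof}

\section{Optimality of the Accuracy}\label{sec:optimal}
We now show that Theorem~\ref{thm:main}(iii) cannot be improved. The competing controller may use the whole measurement \eqref{measurement} and may be tuned to the value of $\eps$.

\begin{theorem}\label{thm:lower}
Let the assumptions of Section~\ref{sec:problem} hold, and let $M_0>0$. For sufficiently small $\eps$, every admissible controller with $\mathcal R(\eps)\le M_0(\log\frac1\eps)^{-p}$ satisfies
\[
\mathcal E(\eps)\ge\exp\big(-(1+o(1))\mathcal A_p(\eps)\big),
\]
where the threshold on $\eps$ and the term $o(1)$ do not depend on the controller. In particular, every fixed ISS controller satisfies this bound with $p=0$ as $\eps\to0$.
\end{theorem}

Let $L:=\log(1/\eps)$, and take the plus sign in \eqref{parameters}. Fix $\sigma\ge2$ such that $E$ has no zeros for $\re s\ge\sigma-1$, and put $P_\sigma(s):=P(s+\sigma)$ and $E_\sigma(s):=E(s+\sigma)$. On $\HH$,
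\begin{equation}\label{Psigma}
\|P_\sigma(s)\|\le Ce^{-\delta\varkappa(s)},\qquad|E_\sigma(s)|\le C(1+|s|)^Ne^{\varkappa(s)}.
\end{equation}
The function $E_\sigma^{-1}$ is $K$ times the first component of $P_\sigma$. By (F1), the kernels of $P_\sigma$ and $E_\sigma^{-1}$ are bounded by $Ce^{-t}$. For a bounded signal $g$ on $\R$, we have $P*(e^{\sigma t}g)=e^{\sigma t}(P_\sigma*g)$.

Define the real signal
\begin{equation}\label{alpha}
\alpha(t):=\frac1{2\pi}\int_{-\omega_+}^{\omega_+}\frac{h(\ii\omega)}{\Lambda(\ii\omega)}e^{\ii\omega t}\dd\omega,\quad t\in\R,\qquad h(s):=\frac{w(s)^{r+2}}{\Gamma R^{r+1}}.
\end{equation}
We first show that the sensors cannot see $\alpha$ before time $0$.

\begin{proposition}\label{prop:hidden}
We have $\|\alpha\|_{L^2}\le CR^{-r}$ and $\|\alpha^{(i)}\|_{L^\infty}\le CR^{i-r}/\Gamma$ for $0\le i\le r$. Moreover,
\[
\sup_{t\le0}\|(P_\sigma*\alpha)(t)\|+\|E_\sigma^{-1}*\alpha\|_{L^2(-\infty,0)}\le C\eps R^{-r}.
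\]
\end{proposition}
\begin{proof}
On the range of integration in \eqref{alpha}, $|\Lambda|=1$. The bounds on $\alpha$ follow from $|w(\ii\omega)|\le\min\{|\omega|/R,R/|\omega|\}$.

By \eqref{Psigma} and Lemma~\ref{lem:outer}(i), the function $P_\sigma h/\Lambda$ is holomorphic for $\re s>0$, continuous for $\re s\geq0$, and bounded by $C|h(s)|=O(|s|^{-3})$. Its inverse Fourier transform therefore vanishes for $t\le0$. For these $t$,
\[
(P_\sigma*\alpha)(t)=-\frac1{2\pi}\int_{|\omega|>\omega_+}\frac{P_\sigma h}{\Lambda}(\ii\omega)e^{\ii\omega t}\dd\omega.
\]
For $|\omega|>\omega_+$ we have $|\Lambda|=e^{L-\delta\varkappa}$, so the integrand is bounded by $C\eps|h(\ii\omega)|$. Integration gives the bound on the supremum. Plancherel's theorem gives the $L^2$-bound.
\end{proof}

Next we show that every continuation of $\alpha$ beyond time $0$ is either large or moves the ODE.

\begin{proposition}\label{prop:dual}
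For large $L$, every $\psi\in L^2(\R)\cap L^\infty(\R)$ with $\psi=\alpha$ on $\R_{\le0}$ satisfies
\[
\frac{e^\Gamma}{\Gamma^{3/2}R^r}\le C\sqrt\Gamma\big(\|\psi\|_{L^\infty}+\|\psi\|_{L^2}\big)+CL^Ce^\ell\|E_\sigma^{-1}*\psi\|_{L^2}.
\]
\end{proposition}
\begin{proof}
Let $\hat\psi(\ii\omega)$ be the Fourier transform of $\psi$. We estimate
\[
I:=\int_\R\hat\psi(\ii\omega)\frac{w(\ii\omega)^3}{\Pi(\ii\omega)}\dd\omega
\]
from below and from above.

\textbf{Step 1:} Lower bound. Both $\hat\psi-\hat\alpha$ and $w^3/\Pi$ belong to the Hardy space $H^2$ of the right half-plane. For the first function, this is because $\psi-\alpha$ is supported in $\R_{\ge0}$; for the second, because $|\Pi|\ge e^{-\ell}$. The product of two such functions has integral zero over the imaginary axis. Hence
\[
\ii I=\frac1{\Gamma R^{r+1}}\int_{-\ii\omega_+}^{\ii\omega_+}\frac{w(s)^{r+5}}{\Lambda(s)\Pi(s)}\dd s.
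\]
We replace the segment $[-\ii R,\ii R]$ by the right half of the circle $|s|=R$, and then add and subtract the left half. On the remaining segments, $|\Lambda\Pi|=1$. On the left half of the circle, $|\Lambda\Pi|\ge1/2$ by Lemma~\ref{lem:outer}(iii). These pieces contribute $O(R^{-r}/\Gamma)$. Using Lemma~\ref{lem:outer}(iii) on the full circle, we obtain
\[
I=\frac1{\Gamma R^r}\Big(\int_{-\pi}^\pi(1+o(1))e^{\Gamma\cos\vartheta}\Big(\frac{e^{\ii\vartheta}}{(e^{\ii\vartheta}+3)^2}\Big)^{r+5}e^{\ii\vartheta}\dd\vartheta+O(1)\Big).
\]
The measure $e^{\Gamma\cos\vartheta}\dd\vartheta$ has mass $(1+o(1))\sqrt{2\pi/\Gamma}\,e^\Gamma$ and concentrates at $\vartheta=0$. Therefore
\[
I=(1+o(1))\,16^{-r-5}\sqrt{2\pi}\,\frac{e^\Gamma}{\Gamma^{3/2}R^r}.
\]

\textbf{Step 2:} Upper bound. Fix a smooth function $\zeta_0:\R\to[0,1]$ that equals $0$ on $[-2,2]$ and $1$ outside $[-3,3]$. Let
\[
m(\omega):=\zeta_0(\omega/\omega_-)\frac{w(\ii\omega)^3}{\Pi(\ii\omega)},\qquad\rho_0(\omega):=\min\{|\omega|/R,R/|\omega|\}.
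\]
On the support of $m$ we have $|\Pi|=1$. The bound on $\Pi'/\Pi$ in Lemma~\ref{lem:outer}(ii) holds for all $|s|\ge2\omega_-$, as shown in Appendix~\ref{app:B}. Thus
\[
|m|\le\rho_0,\qquad|m'|\le C\rho_0^3\Big(\frac1{|\omega|}+\frac{\Gamma R}{\omega^2}\Big)\le\frac{C\Gamma}R\rho_0.
\]
Since $\|\rho_0\|_{L^2}\le C\sqrt R$, Parseval's identity and (F3) give $|\int\hat\psi\,m\dd\omega|\le C\sqrt\Gamma\|\psi\|_{L^\infty}$.

The rest of $I$ is an integral over $|\omega|\le3\omega_-$, which we estimate by the Cauchy--Schwarz inequality. For $\omega_-\le|\omega|\le3\omega_-$ we have $|\Pi|=1$. This range contributes at most
\[
C\omega_-^{1/2}(\omega_-/R)^3\|\psi\|_{L^2}\le C\|\psi\|_{L^2}.
\]
For $|\omega|\le\omega_-$ we have $|\Pi|=e^{\varkappa-\ell}$, so $|E_\sigma/\Pi|\le C\omega_-^Ne^\ell$ by \eqref{Psigma}. This range contributes at most $C\omega_-^{N+1/2}e^\ell\|E_\sigma^{-1}*\psi\|_{L^2}$. The two steps prove the claim.
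\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $\mathcal E(\eps)<\infty$. Let $\eta>\mathcal E(\eps)$ and $M_1:=2M_0L^{-p}>\mathcal R(\eps)$. We take $x_0=0$ and $D=f=d_0=0$. A \emph{test input} is a compactly supported pair $(d_1,n)$ with $d_1\in\mathcal D$ and $\sup_t\|n(t)\|\le\eps$.

\textbf{Step 1:} From steady-state bounds to uniform bounds. We claim that there are a test input $\bar\iota$ and a time $t_*$ such that every test input equal to $\bar\iota$ on $[0,t_*]$ gives
\begin{equation}\label{uniform}
|X(t)|\le\eta,\qquad|u(1,t)|\le M_1,\qquad\forall t\ge t_*.
\end{equation}
Suppose not, and start from any test input $\iota_1$ and $t_1=0$. Given $\iota_k$ and $t_k$, choose a test input $\iota_{k+1}$ that equals $\iota_k$ on $[0,t_k]$ and violates one of the two bounds at a time $\tau_k\ge t_k$. Put $t_{k+1}:=\tau_k+1$. The input that equals $\iota_k$ on $[0,t_k]$ for every $k$ has $d_1\in\mathcal D$ and $\|n\|\le\eps$. By admissibility, it violates one of the bounds at every $\tau_k$. Since $\tau_k\to\infty$, this contradicts the choice of $\eta$ or of $M_1$.

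\textbf{Step 2:} Two indistinguishable inputs. Choose $S>0$ with $e^{-S}\le\eps R^{-r}$. Let $\zeta:\R\to[0,1]$ be smooth, equal to $1$ on $[-S,0]$, and supported in $[-S-1,1]$, with derivatives bounded independently of $S$. Put
\[
d:=e^{\sigma t}\zeta\alpha,\qquad\alpha_S:=(1-\zeta)\alpha\,\mathbf 1_{\{t\le0\}}.
\]
By Proposition~\ref{prop:hidden}, $|d|+|d^{(r)}|\le C/\Gamma\le M$ for large $L$. The function $\alpha_S$ is bounded by $C$ and vanishes for $t\ge-S$, so
\begin{equation}\label{tail}
\|(P_\sigma*\alpha_S)(t)\|\le Ce^{-t-S},\quad\forall t\in\R.
\end{equation}
For $t\le0$ we have $P*d=e^{\sigma t}P_\sigma*(\alpha-\alpha_S)$. Proposition~\ref{prop:hidden} and \eqref{tail} therefore give
\begin{equation}\label{masked}
\|(P*d)(t)\|\le C\eps R^{-r}\le\eps,\quad\forall t\le0.
\end{equation}
Let $\tilde n:=P*d$ for $t\le0$ and $\tilde n(t):=\max\{1-t,0\}\tilde n(0)$ for $t>0$. Choose $t_0$ so large that $t_0-S-1$ lies beyond $t_*$ and beyond the support of $\bar\iota$. Then
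\[
\iota^\pm:=\bar\iota\pm(d,-\tilde n)(\cdot-t_0)
\]
are test inputs, and both satisfy \eqref{uniform}.

Let $\bar U$ be the control generated by $\bar\iota$. If $\bar U$ is applied together with $\iota^\pm$, the added noise cancels the effect of the added disturbance on $Y$ up to time $t_0$. Hence $\bar U$ also solves the closed loop for $\iota^\pm$ on $[0,t_0]$. By uniqueness, the two inputs generate the same control there.

Let $(X^\pm,u^\pm)$ be the two solutions, and put $e(t):=\frac12(u^+-u^-)(1,t+t_0)$. Then $e=d$ for $t\le0$, and $|e|\le M_1$ for $t>0$. By linearity of the plant,
\[
|(E^{-1}*e)(t)|=\tfrac12|K(X^+-X^-)(t+t_0)|\le C\eta,\quad\forall t>0.
\]

\textbf{Step 3:} Conclusion. The function $\psi:=e^{-\sigma t}e+\alpha_S$ equals $\alpha$ on $\R_{\le0}$, and
\[
\|\psi\|_{L^\infty}+\|\psi\|_{L^2}\le C(M_1+R^{-r})\le C(1+M_0)L^{-p}.
\]
For $t\le0$, $E_\sigma^{-1}*\psi=E_\sigma^{-1}*\alpha$. For $t>0$, Step 2 and \eqref{tail} give $|E_\sigma^{-1}*\psi|\le C\eta e^{-\sigma t}+C\eps e^{-t}$. With Proposition~\ref{prop:hidden}, this yields
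\begin{equation}\label{small}
\|E_\sigma^{-1}*\psi\|_{L^2}\le C(\eta+\eps).
\end{equation}
Since $e^\Gamma=L^{r-p}e^{\sqrt{\log L}}$ and $R\le CL\Gamma$, Proposition~\ref{prop:dual} gives
\[
L^{-p}\,\frac{e^{\sqrt{\log L}}}{\Gamma^{r+3/2}}\le C(1+M_0)\sqrt\Gamma L^{-p}+CL^Ce^\ell(\eta+\eps).
\]
As $\Gamma=O(\log L)$, the first term on the right is negligible compared with the left-hand side. Letting $\eta\downarrow\mathcal E(\eps)$, we find $\mathcal E(\eps)\ge L^{-C}e^{-\ell}-e^{-L}$ for large $L$. The theorem follows because $\ell\sim\mathcal A_p(\eps)$, $\log L=o(\ell)$, and $\ell=o(L)$. For an ISS controller, take $p=0$ and $M_0=\gamma(M+1)$.
\end{proof}

\begin{remark}
If $\delta=1$ and the controller reads only $X$, the lower bound also holds without noise, with the ODE disturbance $D$ in its place. Use test inputs $(d_1,D)$ with $|D|\le\eps$, and replace $-\tilde n$ by $-B$ times the $u(0,\cdot)$-component of $\tilde n$. By \eqref{masked}, this is allowed for small $\eps$. It cancels the effect of $d$ on $X$ for $t\le0$. For $t>0$, the response of $X$ to this $D$ is at most $C\eps e^{(\sigma-1)t}$, because the eigenvalues of $A$ are zeros of $E$. Hence \eqref{small} remains valid.
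\end{remark}

Finally, we explain why Theorem~\ref{thm:main} involves a derivative bound and a nonlinear ISS gain.

\begin{proposition}\label{prop:sin}
There is $\omega_0>0$ with the following property. Let $a>0$ and $\omega\ge\omega_0$. Suppose that an ISS controller with gain $\gamma$ achieves $X(t)\to0$ for $d_1(t)=a\sin\omega t$, $v=0$, and every $x_0$. Then
\[
\gamma\big(Cae^{-\delta\sqrt{\omega/2}}\big)\ge a/2.
\]
Consequently, no ISS controller rejects all sinusoids of a given amplitude. Also, no ISS controller with $\mathcal E(0)=0$ has a gain $\gamma(y)=O(y^\mu)$ as $y\to0$ with $\mu>0$.
\end{proposition}
\begin{proof}
For large $\omega$, $E(\ii\omega)\ne0$. So \eqref{plant} with $U=0$, $v=0$, and $d_1=a\sin\omega t$ has a periodic solution $x^\omega$. By \eqref{P}, its measured part $n^\omega$ is bounded by $Cae^{-\delta\sqrt{\omega/2}}$.

Consider two experiments. The first has $x_0=0$, $d_1=0$, and noise $n^\omega$. The second has $x_0=x^\omega(0)$, $d_1=a\sin\omega t$, and no noise. For any control they produce the same measurement, so they generate the same $U$. The first experiment and \eqref{iss} give $\sup_{t>0}|U|\le\gamma(Cae^{-\delta\sqrt{\omega/2}})$.

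In the second experiment the solution is bounded. By \eqref{cauchy} in Appendix~\ref{app:A}, $\hat U+\hat d_1-EK\hat X$ is the restriction of an entire function to $\re s>0$. Evaluate it at $s=\tau+\ii\omega$, multiply by $\tau$, and let $\tau\downarrow0$. Since $X(t)\to0$, we have $\tau\hat X\to0$, and hence $\tau(\hat U+\hat d_1)\to0$. But $|\tau\hat d_1|\to a/2$ and $|\tau\hat U|\le\sup_{t>0}|U|$. This proves the inequality.

The two consequences follow by letting $\omega\to\infty$, first with $a$ fixed and then with $a=M\omega^{-r}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For the cascade \eqref{plant}, a continuous output feedback can provide ISS in the sup-norm and also remove the steady-state error caused by a Dirichlet disturbance with a known derivative bound. When the sensors stay at a positive distance from the actuator, the robustness of this rejection obeys the law \eqref{law}. The results are asymptotic in time and in $\eps$. The controller uses the exact plant model and infinitely many filters, and we have not addressed numerical implementation. Robustness to errors in the coefficients and the optimal transient remain to be studied.

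\appendix
\section{Proofs of Propositions~\ref{prop:stab} and~\ref{prop:inverse}}\label{app:A}
Write $\xi=(\xi_1,\xi_2,\xi_3)$. Apart from the Dirichlet condition, the Laplace transform of \eqref{plant} reads
\begin{equation}\label{transformed}
(sI-A)\hat X=B\hat u(0)+\xi_1,\qquad s\hat u-\hat u_{zz}=b\hat u+c\hat u(0)+\xi_2,\qquad\hat u_z(0)=q\hat u(0)+\xi_3.
\end{equation}
Solving from $z=0$ and using the definition of $K$, we get
\begin{equation}\label{cauchy}
\hat u(z)=\varphi(z,s)\hat u(0)+\mathcal V_z(s)\xi,\qquad\chi(s)K\hat X=\hat u(0)+K\adj(sI-A)\xi_1.
\end{equation}
Here $\mathcal V_z(s)\in\mathcal H^*$ is entire in $s$ and locally bounded, uniformly in $z$.

For large $s\in\HH$, the Green function of $s-\partial_z^2$ with the Robin and Dirichlet conditions is bounded by $C|s|^{-1/2}e^{-\varkappa(s)|z-y|}$. Its $L^2$-norm in $y$ is thus at most $C|s|^{-3/4}$. The solutions of $su=u_{zz}$ with unit boundary data are bounded by $C$. After absorbing the terms $b\hat u+c\hat u(0)$, we see that every solution of \eqref{transformed} satisfies
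\begin{equation}\label{hf}
|\hat X|+\|\hat u\|\le C\big(|\hat u(1)|+|\xi_3|+|s|^{-3/4}\|\xi\|_{\mathcal H}\big)\quad\text{for large }s\in\HH.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
\textbf{Step 1:} Choice of $F$. Let $\pi_0$ be the monic polynomial whose zeros are the zeros of $E$ in $\HH$, with multiplicities, and let $k$ be its degree. By \eqref{phi}, the function $E_*:=(s+2)^kE/\pi_0$ satisfies $|E_*|\ge C^{-1}(1+|s|)^Ne^{\varkappa}$ on $\HH$. For $\mu>0$, let
\[
F(s):=e^{-\mu(s+2)^{3/4}}\big(E_*(s)-E(s)\big).
\]
This function decays faster than any power on $\HH$, so (F1) applies. We have
\[
E+F=E_*\Big[1-\big(1-e^{-\mu(s+2)^{3/4}}\big)\Big(1-\frac{\pi_0(s)}{(s+2)^k}\Big)\Big].
\]
In the product, the first factor is bounded by $2$ and tends to zero locally uniformly as $\mu\to0$. The second factor is bounded on $\HH$ and vanishes at infinity. We can therefore fix $\mu$ so that $|E+F|\ge|E_*|/2$ on $\HH$. Then $G=\adj(sI-A)B/(E+F)$ has the stated bound.

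The closed loop is a linear Volterra equation of the second kind for $u(1,\cdot)$. It has a unique solution, which is exponentially bounded if the inputs are. By causality, it suffices to prove \eqref{linear} for bounded inputs.

\textbf{Step 2:} Lifting. Let $X^\flat:=e^{-t}X_0$. Let $u^\flat$ solve $u_t^\flat=u_{zz}^\flat-u^\flat$ with initial value $u_0$, Robin datum $d_0$, and Dirichlet value $e-F*KX^\flat$. Since $q>0$, the maximum principle applied to $e^{t/2}u^\flat$ shows that $x^\flat:=(X^\flat,u^\flat)$ satisfies \eqref{linear}. The difference $x-x^\flat$ solves the closed loop with $x_0=0$, $d_0=e=0$, and the sources
\[
D+(A+I)X^\flat+Bu^\flat(0,\cdot),\qquad f+(b+1)u^\flat+cu^\flat(0,\cdot).
\]
These are bounded by the right-hand side of \eqref{linear}. It is thus enough to treat the case $x_0=0$, $d_0=e=0$.

\textbf{Step 3:} Distributed sources. In this case $\xi=(\hat D,\hat f,0)$, and
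\[
(sI-A)\hat X-B\hat u(0)=\xi_1,\qquad FK\hat X+\varphi(1,s)\hat u(0)=-\mathcal V_1(s)\xi.
\]
This linear system has determinant $E+F\ne0$. So the maps $\xi\mapsto\hat X$ and $\xi\mapsto\hat u(z)$ are holomorphic on $\HH$. Since $F(s)\to0$ at infinity, the term $|\hat u(1)|=|FK\hat X|$ in \eqref{hf} can be absorbed. The norms of these maps are therefore at most $C(1+|s|)^{-3/4}$, uniformly in $z$. Now (F2), applied in $\mathcal H^*$, gives \eqref{linear}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inverse}]
If $\delta=1$, let $Z:=1$. If $\delta<1$, then $\varphi(1-\delta,\cdot)$ has finitely many zeros in $\HH$. By Hermite interpolation, there is a real polynomial $\pi_1$ such that, with $Z(s):=\pi_1(s)e^{-\sqrt{s+2}}$, the function $1-Z$ vanishes at these zeros with at least their multiplicities. In both cases define
\[
J_1:=ZE,\qquad J_2:=(1-Z)\frac{\varphi(1,\cdot)}{\varphi(1-\delta,\cdot)}.
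\]
These functions are holomorphic on $\HH$, and \eqref{phi} gives the bound on $J$. By \eqref{cauchy}, both $J(\hat X,\hat u)$ and $\hat u(1)$ equal $\varphi(1,s)\hat u(0)$ plus a holomorphic functional of $\xi$. Hence there is a holomorphic $Q$ such that $J(\hat X,\hat u)=\hat u(1)+Q\xi$ for all solutions of \eqref{transformed}. This is \eqref{inverse}.

For large $s\in\HH$ we have $E(s)\ne0$, so for every $\xi$ there is a solution of \eqref{transformed} with $\hat u(1)=0$. For this solution, \eqref{hf} gives $|Q\xi|\le C\|J\|\|\xi\|_{\mathcal H}$. On bounded subsets of $\HH$, $Q$ is bounded by continuity.
\end{proof}

\section{Proofs of Lemma~\ref{lem:outer} and Proposition~\ref{prop:bank}}\label{app:B}
\begin{proof}[Proof of Lemma~\ref{lem:outer}]
We have
\begin{equation}\label{poisson}
\re\frac{2s}{s^2+\omega^2}=\frac{\re s}{|s-\ii\omega|^2}+\frac{\re s}{|s+\ii\omega|^2}.
\end{equation}
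Thus, for $\re s>0$, the functions $-\log|\Lambda|$ and $-\log|\Pi|$ are the Poisson integrals of
\[
\max\{\delta\sqrt{|\omega|/2}-L,0\}\qquad\text{and}\qquad\max\{\ell-\sqrt{|\omega|/2},0\}.
\]
These densities are H\"older continuous, so $\Lambda$ and $\Pi$ extend continuously to the axis. The Poisson integral of $\sqrt{|\omega|/2}$ is $\varkappa$, because $\frac2\pi\int_0^\infty s(s^2+\omega^2)^{-1}\sqrt{\omega/2}\dd\omega=\sqrt s$. Comparing densities gives (i).

Direct integration and \eqref{parameters} give
\begin{equation}\label{moments}
\frac2\pi\int_{\omega_+}^\infty\frac{\delta\sqrt{\omega/2}-L}{\omega^2}\dd\omega=\frac{\delta^2}{\pi L}=\frac\Gamma{2R},\qquad
\frac2\pi\int_0^{\omega_-}\big(\ell-\sqrt{\omega/2}\big)\dd\omega=\frac{4\ell^3}{3\pi}=\frac{\Gamma R}2.
\end{equation}
If $|s|\le\omega_+/2$ and $\omega\ge\omega_+$, then $|s\pm\ii\omega|\ge\omega/2$. If $|s|\ge2\omega_-$ and $\omega\le\omega_-$, then $|s\pm\ii\omega|\ge|s|/2$. Together with \eqref{poisson} and \eqref{moments}, this gives holomorphy and the first estimate in (ii). In the second case we also have $|\partial_s(s/(s^2+\omega^2))|\le C|s|^{-2}$. This gives the bound on $\Pi'/\Pi$ for all $|s|\ge2\omega_-$.

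Expanding $s/(s^2+\omega^2)$ in the same two cases, we find
\[
-\log\Lambda=\frac{\Gamma s}{2R}\big(1+O(|s|^2/\omega_+^2)\big),\qquad-\log\Pi=\frac{\Gamma R}{2s}\big(1+O(\omega_-^2/|s|^2)\big).
\]
For $R/3\le|s|\le3R$, the total error is $O(\Gamma R^{-2/3+o(1)})=o(1)$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bank}]
Throughout, $j$ is large, and symbols without a subscript refer to level $j$. Let
\[
\Omega':=\Big\{R^{3/4}<|s|<R^{5/4},\ |\re s|<\Gamma^{-1}\min\{R,|s|^2/R\}\Big\},\qquad\Omega:=\{\re s>-1\}\cup\Omega'.
\]
On $\Omega$, both $|w_j|$ and $|w_{j+1}|$ are comparable to $\min\{|s|/R,R/|s|\}$. On $\Omega'$, Lemma~\ref{lem:outer}(ii) shows that $\Lambda_i(s+1)$, $\Pi_i(s+1)$, and their reciprocals are holomorphic and bounded by $C$ for $i=j,j+1$.

\textbf{Step 1:} A bound for kernels. We claim that
\begin{equation}\label{kernelbound}
\Psi\text{ holomorphic and }|\Psi|\le|w|^5\text{ on }\Omega\quad\Longrightarrow\quad\|\Psi\|_1\le C\sqrt\Gamma.
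\end{equation}
Let $\rho(\omega):=\min\{(1+|\omega|)/R,\,R/(1+|\omega|)\}$. Then $|\Psi(\ii\omega)|\le C\rho$ and $\|\rho\|_{L^2}\le C\sqrt R$.

Suppose that $2R^{3/4}\le|\omega|\le R^{5/4}/2$. The disc with center $\ii\omega$ and radius $\min\{R,\omega^2/R\}/(8\Gamma)$ lies in $\Omega'$. Its radius is at least $R\rho^2/(C\Gamma)$, and $|w|\le C\rho$ on it. Cauchy's estimate gives $|\Psi'(\ii\omega)|\le C\Gamma\rho^3/R$.

For all other $\omega$ we have $\rho\le CR^{-1/4}$. The disc of radius $1/2$ then gives $|\Psi'(\ii\omega)|\le C\rho^5\le C\rho/R$. Thus $|\Psi'(\ii\omega)|\le C\Gamma\rho/R$ for all $\omega$, and (F3) proves \eqref{kernelbound}.

\textbf{Step 2:} A bound for $V_j$. By Lemma~\ref{lem:outer}(iii), on a circle $|s|=\lambda R$ with $1/2<\lambda<2$ we have $|1/\Theta|\le C\exp(\frac\Gamma2(\lambda+\lambda^{-1}))$. For $\lambda=1\pm2\Gamma^{-1/2}$, this is at most $Ce^\Gamma$. Cauchy's formula on these two circles gives
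\[
|\Phi^+|\le C\sqrt\Gamma e^\Gamma\ \text{ for }|s|\le(1+\Gamma^{-1/2})R,\qquad
|\Phi^-|\le C\sqrt\Gamma e^\Gamma\ \text{ for }|s|\ge(1-\Gamma^{-1/2})R.
\]
We have $\Gamma_{j+1}=\Gamma_j+O(1)$ and $R_{j+1}/R_j=1+O(j^{-1/2})=1+o(\Gamma^{-1/2})$. So these bounds hold at both levels $j$ and $j+1$: for $\Phi^+$ when $|s|\le R_j$, and for $\Phi^-$ when $|s|\ge R_j$. In either region, \eqref{T} yields
\[
|T_{j+1}-T_j|\le C\sqrt\Gamma e^\Gamma\big(|\Theta_j|+|\Theta_{j+1}|\big).
\]
We divide by $H_j$. Since $\ell_{j+1}\ge\ell_j$, Lemma~\ref{lem:outer}(i) gives $|\Pi_{j+1}(s+1)|\le|\Pi_j(s+1)|$ for $\re s>-1$. It follows that
\begin{align}
|V_j|&\le C\sqrt\Gamma e^\Gamma|w|^{r+N+5}&&\text{on }\Omega,\label{V1}\\
|V_j|&\le C\sqrt\Gamma e^\Gamma|w|^{r+N+5}e^{L_{j+1}-\delta\varkappa}&&\text{for }\re s>-1.\label{V2}
\end{align}
In particular, the singularities of $V_j$ and $W_j$ at $s=0$ are removable.

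\textbf{Step 3:} The four statements. On $\Omega$ we have $|H_j|\le C|w|^5$. By \eqref{V1} and $|w|\le C\min\{1,|s|/R\}$, we also have $|W_j|\le C\sqrt\Gamma e^\Gamma R^{-r}|w|^5$. Hence \eqref{kernelbound} gives
\[
\|H_j\|_1\le C\sqrt\Gamma\le Cj^{1/4},\qquad\|W_j\|_1\le C\Gamma e^\Gamma R^{-r}\le CL_j^{-p}e^{-j^{1/4}},
\]
which is (i).

For $\re s>-1$, we have $|w|\le C\min\{1,R/(1+|s|)\}$. Proposition~\ref{prop:stab} and Lemma~\ref{lem:outer}(i) then give $|GH_j|\le Ce^{-\ell}R^2(1+|s|)^{-2}$. So (ii) follows from (F1).

Similarly, \eqref{V2} and Proposition~\ref{prop:inverse} bound $V_j$, $V_jJ$, and $V_jQ$ by $C\sqrt\Gamma e^\Gamma R^{N+2}e^{L_{j+1}}(1+|s|)^{-2}$. For the fixed index $j_0$, the formula $T=\Theta\Phi^-$ shows that $T_{j_0}$, $T_{j_0}J$, and $T_{j_0}Q$ are $O((1+|s|)^{-2})$. Now (F1) gives (iii).

Finally, for fixed $s$ with $\re s>0$,
\[
|1-T_j(s)|=|\Theta\Phi^+|\le C\sqrt\Gamma e^\Gamma(|s|/R)^{r+N+10}\to0\quad\text{as }j\to\infty.
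\]
Since $s^rH_jW_j=T_{j+1}-T_j$, the series in (iv) telescopes to the stated value.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BPZ} J.~A. B\'arcena-Petisco and E.~Zuazua. Tracking controllability for the heat equation. arXiv:2310.00314, 2023.
\bibitem{BD} A.~Ben Abdallah and M.~Dlala. Disturbance-to-state stabilization by output feedback of nonlinear ODE cascaded with a reaction-diffusion equation. arXiv:2502.00411, 2025.
\bibitem{BZZ} Y.~Bi, J.~Zheng, and G.~Zhu. Input-to-state stabilization of an ODE cascaded with a parabolic equation involving Dirichlet-Robin boundary disturbances. arXiv:2602.09671, 2026.
\bibitem{BZZZ} Y.~Bi, J.~Zheng, G.~Zhu, and J.~Zhang. Input-to-state stabilization of a coupled ODE-PDE system with time-varying coefficients via composite boundary control. arXiv:2609.06599, 2026.
\bibitem{Carasso} A.~Carasso. Determining surface temperatures from interior observations. \emph{SIAM J. Appl. Math.}, 42:558--574, 1982.
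\bibitem{CYGL} W.-H. Chen, J.~Yang, L.~Guo, and S.~Li. Disturbance-observer-based control and related methods---an overview. \emph{IEEE Trans. Ind. Electron.}, 63:1083--1095, 2016.
\bibitem{DL} L.~Davron and P.~Lissy. Exact output tracking for the one-dimensional heat equation and applications to the interpolation problem in Gevrey classes of order 2. arXiv:2511.07326, 2025.
\bibitem{Deutscher} J.~Deutscher. A backstepping approach to the output regulation of boundary controlled parabolic PDEs. \emph{Automatica}, 57:56--64, 2015.
\bibitem{Donoho} D.~L. Donoho. Statistical estimation and optimal recovery. \emph{Ann. Statist.}, 22:238--270, 1994.
\bibitem{FG} H.~Feng and B.-Z. Guo. New unknown input observer and output feedback stabilization for uncertain heat equation. \emph{Automatica}, 86:1--10, 2017.
\bibitem{HP} J.-P. Humaloja and L.~Paunonen. Active disturbance rejection for boundary control systems. arXiv:2607.19144, 2026.
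\bibitem{KK2019} I.~Karafyllis and M.~Krstic. \emph{Input-to-State Stability for PDEs}. Springer, 2019.
\bibitem{Krstic2009} M.~Krstic. Compensating actuator and sensor dynamics governed by diffusion PDEs. \emph{Systems Control Lett.}, 58:372--377, 2009.
\bibitem{Lepskii} O.~V. Lepskii. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 35:454--466, 1990.
\bibitem{Levant2003} A.~Levant. Higher-order sliding modes, differentiation and output-feedback control. \emph{Internat. J. Control}, 76:924--941, 2003.
\bibitem{MP2020} A.~Mironchenko and C.~Prieur. Input-to-state stability of infinite-dimensional systems: recent results and open questions. \emph{SIAM Rev.}, 62:529--614, 2020.
\bibitem{PO} A.~Pisano and Y.~Orlov. Boundary second-order sliding-mode control of an uncertain heat process with unbounded matched perturbation. \emph{Automatica}, 48:1768--1775, 2012.
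\bibitem{SH} R.~Seeber and H.~Haimovich. Optimal robust exact differentiation via linear adaptive techniques. \emph{Automatica}, 148:110725, 2023.
\bibitem{SBG} M.~M. Seron, J.~H. Braslavsky, and G.~C. Goodwin. \emph{Fundamental Limitations in Filtering and Control}. Springer, 1997.
\bibitem{WLRC} J.-M. Wang, J.-J. Liu, B.~Ren, and J.~Chen. Sliding mode control to stabilization of cascaded heat PDE--ODE systems subject to boundary control matched disturbance. \emph{Automatica}, 52:23--34, 2015.
\bibitem{ZF} G.~Zames and B.~A. Francis. Feedback, minimax sensitivity, and optimal robustness. \emph{IEEE Trans. Automat. Control}, 28:585--601, 1983.
\end{thebibliography}
\end{document}
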